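\documentclass[11pt,reqno]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks,citecolor=magenta,linkcolor=blue]{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fn}[1]{\lVert #1\rVert_F}
\newcommand{\word}[3]{(#1\,|\,#2)_{#3}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Matrix Multiplication via One Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
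\maketitle

\begin{abstract}
We give a short proof of the theorem of Uffenheimer and Weinstein that two
$n\times n$ matrices can be multiplied exactly in $O(n^{2.89})$ time using only
convolutions in $\Z_m^k$. The proof splits $\Z_{17}$ into three sets of digits
and asks where two words can agree. It quotes nothing except the Fast Fourier
Transform (FFT), and it gives more than the original statement: all entries of
the product are coefficients of a \emph{single} convolution, computed in
$O(n^{2.73})$ time. We also deduce their speed--accuracy tradeoff for
approximate matrix multiplication, with error $r^{-1.36}$ in place of
$r^{-1.1}$, and include a short proof of their tight bound for approximate
triple products in abelian groups.
\end{abstract}

\section{Introduction}

Since Strassen's algorithm \cite{Str69}, the usual way to multiply $n\times n$
matrices in sub-cubic time has been to find a bilinear identity and apply it
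recursively to blocks. The exponent over $\C$ is now known to be at most $9/4$
\cite{Ope26}; see \cite{ABZ26} for an exposition and \cite{Pas26} for an explicit
recursive algorithm. Polynomials, in contrast, are multiplied by three FFTs and
a pointwise product. It is natural to ask what this one primitive can do for
matrices, with no recursion on matrix blocks.

Uffenheimer and Weinstein \cite[Theorem 1.2]{UW25} proved that it suffices for an
exact, deterministic $O(n^{2.89})$-time algorithm, an observation for which they
credit Kevin Pratt. Optimizing their parameters gives an exponent of about
$2.85$. The algorithm adds up the outputs of polynomially many convolutions in
$\Z_m^k$. Its correctness comes from the group-theoretic framework of Cohn and
Umans \cite{CU03}, through a construction of Cohn, Kleinberg, Szegedy and Umans
\cite{CKSU05}. This is the simplest earlier proof that we know.

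The same paper studies \emph{approximate matrix multiplication} (AMM), where an
output $\bC$ is judged by its normalized error
$\fn{\bC-\bA\bB}^2/(\fn{\bA}^2\fn{\bB}^2)$. Sketching achieves error $O(1/r)$ in
$\tilde O(rn^2)$ time \cite{Sar06,CW13,Pag13}, and \cite{UW25} use their exact
algorithm to lower this to $O(r^{-1.1})$.

\subsection{Our Contributions}

Our main contribution is a simpler proof of the exact theorem, in the following
stronger form.

\begin{theorem}[Exact MM by One Convolution]\label{thm:main}
The product of two $n\times n$ matrices $\bA,\bB$ can be computed exactly and
deterministically in $O(n^{2.73})$ time. The algorithm copies entries of $\bA$
and of $\bB$ into two arrays indexed by $\Z_{17}^k$, convolves the arrays once
by FFT, and reads each entry of $\bA\bB$ from one position of the result.
\end{theorem}

The entire proof is the construction in Section~\ref{sec:construction} and the
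argument in Section~\ref{sec:exact}. For completeness we then prove the two AMM
results announced alongside the exact theorem,
\cite[Theorems 1.3 and 1.4]{UW25}. The first inherits our better exponent.

\begin{theorem}[AMM by Sketching]\label{thm:sketch}
For $1\le r\le n$, a randomized algorithm based on FFTs computes, in
$\tilde O(rn^2)$ time, a matrix whose normalized error is $O(r^{-1.36})$ with
high probability.
\end{theorem}

The second concerns the PolyForm algorithms of \cite{UW25}, which write each
input entry into the convolution only once (Definition~\ref{def:polyform}).

\begin{theorem}[Tight Bound for PolyForm, \cite{UW25}]\label{thm:polyform}
Let $1\le r\le n$ be an integer. On independent uniform $\pm1$ matrices, every
PolyForm algorithm in an abelian group of order at most $rn^2$ has expected
normalized error at least $1/r-1/n$. There is a PolyForm algorithm in
$\Z_{rn^2}$ that runs in $O(rn^2\log n)$ time and has expected normalized error
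at most $2/r$ on every input.
\end{theorem}

The lower bound is $\Omega(1/r)$ for $r\le n/2$. Some such restriction is
needed, because $r=n$ allows an exact product.

\subsection{Technical Overview}

\paragraph{The earlier proof.}
The aim is to fit many independent matrix products into one convolution. For
this, \cite{UW25} import three facts about the \emph{simultaneous triple product
property} (STPP) from \cite[Section 5]{CKSU05}. The first is that an STPP family
encodes independent products. The second is that two particular triples of
punctured coordinate axes in $\Z_m^3$ form such a family, which one checks by
examining the ways the triples could mix. The third is that the property
passes to direct products. The outputs of many convolutions are then summed
block by block.

\paragraph{Three sets of digits.}
We replace these three facts by one observation. Let $X,Y,Z$ be disjoint sets of
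digits, used for rows, inner indices and columns respectively. Address the
entries of left factors by words over $X\cup Y$, and those of right factors by
words over $Z\cup Y$. Give every word exactly $N$ digits from $Y$. A left word
and a right word can agree only in digits from $Y$. So if their difference has
$N$ zeros, then they have \emph{the same $Y$-digits in the same positions}.
We let the positions name the product and the digits name the inner index.
The observation then separates the products and matches the inner indices at
the same time.

\paragraph{Origins of the ideas.}
Our construction is an instance of the STPP, although the proof does not need
that notion. Its parameters come from Sch\"onhage \cite{Sch81}, who showed that
a $4\times4$ outer product and an independent inner product of length $9$
together have border rank at most $17$. Keeping the terms of one type in a
tensor power also goes back to that paper, and half-size sets of coordinates
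index a construction for the simultaneous \emph{double} product property in
\cite{CKSU05}. Alman and Vassilevska Williams \cite{AV18} obtained other
classical tensors, including that of Coppersmith and Winograd, from cyclic
convolution. Solomonik and Bl\"aser \cite{SB26} give explicit simultaneous
products from conflict-free families of tripartitions. The step we have not
seen elsewhere is to realize Sch\"onhage's parameters by partitioning
$\Z_{17}$. This needs no cancellation identity, limit or interpolation.

\section{Preliminaries}

We assume $n\ge2$ and write $[n]=\{0,\dots,n-1\}$. Input matrices are real. As
usual for the FFT, an arithmetic operation over $\C$ has unit cost and roots of
unity are available.

An array $a$ indexed by a finite abelian group $G$ is written as a polynomial
$\sum_{g\in G}a_g\xi^g$, with $\xi^g\xi^h=\xi^{g+h}$. Convolution is the product
of polynomials. For $G=\Z_{17}^k$ it costs $O(k\cdot17^k)$ operations: apply the
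$17$-point Fourier transform along each axis, multiply pointwise, and transform
back. For cyclic $G$ it costs $O(|G|\log|G|)$.

\subsection{The Construction}\label{sec:construction}

Partition $\Z_{17}$ into
\[
X=\{4,8,12,16\},\qquad Z=\{0,1,2,3\},\qquad
Y=\text{the other nine residues}.
\]
The differences $x-z$ with $x\in X$, $z\in Z$ are $1,\dots,16$, each occurring
once. Thus $x-z$ determines $x$ and $z$.

Fix $N\ge1$ and let $G=\Z_{17}^{2N}$. For an $N$-element set $I\subset[2N]$ and
$u,v\in\Z_{17}^N$, let $\word{u}{v}{I}\in G$ be the word that spells $u$ on the
positions in $I$ and $v$ on the other positions, both from left to right.

\section{Sub-Cubic Multiplication from a Single Convolution}\label{sec:exact}

\begin{lemma}[Packing]\label{lem:packing}
For each $N$-element set $I\subset[2N]$, let $\bA_I$ be a matrix indexed by
$X^N\times Y^N$ and $\bB_I$ a matrix indexed by $Y^N\times Z^N$. Put
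\[
a=\sum_{I,x,y}\bA_I[x,y]\;\xi^{\word{x}{y}{I}},\qquad
b=\sum_{I,y,z}\bB_I[y,z]\;\xi^{-\word{z}{y}{I}}.
\]
Then $(\bA_I\bB_I)[x,z]$ is the coefficient of $\xi^{\word{x-z}{0}{I}}$ in $ab$.
\end{lemma}

\begin{proof}
The term $\bA_J[x',y]\,\bB_K[y',z']$ contributes to this coefficient exactly when
\[
\word{x'}{y}{J}-\word{z'}{y'}{K}=\word{x-z}{0}{I}.
\]
In that case the two words on the left agree at the $N$ positions outside $I$.
A digit they share lies in $(X\cup Y)\cap(Z\cup Y)=Y$, and each word has only
$N$ digits in $Y$. Hence $J=K=I$. The equation now says that $y=y'$ and
$x'-z'=x-z$, and the latter means $x'=x$ and $z'=z$. So the coefficient is
$\sum_y\bA_I[x,y]\,\bB_I[y,z]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d_N=\bigl\lfloor\binom{2N}{N}^{1/2}\bigr\rfloor\le2^N$, and take the least
$N\ge1$ with $n\le4^Nd_N$. Then $n\le8^N<9^N$. After padding with zeros, we can
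therefore cut $\bA$ into $d_N$ horizontal strips of size $4^N\times9^N$, and
$\bB$ into $d_N$ vertical strips of size $9^N\times4^N$. The blocks of $\bA\bB$
are the $d_N^2\le\binom{2N}{N}$ products of a horizontal strip with a vertical
one. Give each such pair its own set $I$, and use zero matrices for the unused
sets. By Lemma~\ref{lem:packing}, every entry of $\bA\bB$ is a coefficient of
$ab$.

It remains to bound the time. A word $\word{x}{y}{I}$ determines $I$, $x$ and
$y$, so each position of $a$ receives at most one entry, and likewise for $b$.
Filling the arrays, convolving them and reading the output thus take
$O(N\cdot17^{2N})$ time. Since $\binom{2N}{N}\ge4^N/(2N+1)$, we have
$4^Nd_N=8^{N-o(N)}$, and the minimality of $N$ gives $8^N=n^{1+o(1)}$. The time
is $n^{\log_8289+o(1)}$, and $\log_8289<2.725$.
\end{proof}

\begin{remark}
For $N=4$ the construction handles $n=2048$, and the group order $17^8$ is
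already below $n^3$. This comparison ignores the overhead of the FFT and the
memory for the arrays, and we make no claim of practical speed.
\end{remark}

\section{Approximation by Sketching}

We follow the sketch-and-solve plan of \cite{UW25}, using CountSketch
\cite{CCF02,CW13} in place of a Gaussian matrix. The next lemma is its standard
variance bound, stated so that it also applies in Section~\ref{sec:polyform}.
Write $\bA_{*j}$ for a column of $\bA$ and $\bB_{j*}$ for a row of $\bB$.

\begin{lemma}[Hashing]\label{lem:hash}
Let $h$ be a random function on $[n]$ with $\Pr[h(j)=h(j')]\le1/R$ for $j\ne j'$.
Let $\bM_{jj'}$ be the matrix $\bA_{*j}\bB_{j'*}$ with its entries permuted in
some way, possibly at random. Let $\gamma\in\{\pm1\}^n$ be uniform and
independent of all these choices. Then
\[
\E\,\Bigl\lVert\sum_{j\ne j',\;h(j)=h(j')}\gamma_j\gamma_{j'}\bM_{jj'}
\Bigr\rVert_F^2\le\frac2R\,\fn{\bA}^2\fn{\bB}^2 .
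\]
\end{lemma}

\begin{proof}
The variables $\gamma_j\gamma_{j'}$ with $j<j'$ are orthonormal, so averaging
over $\gamma$ gives
\[
\sum_{j<j',\;h(j)=h(j')}\fn{\bM_{jj'}+\bM_{j'j}}^2
\le2\sum_{j\ne j',\;h(j)=h(j')}\lVert\bA_{*j}\rVert^2\lVert\bB_{j'*}\rVert^2 .
\]
Each pair appears on the right with probability at most $1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Let $R=\lceil r^{1.36}\rceil$, so that $R^{0.73}=O(r)$. If $R\ge n$,
Theorem~\ref{thm:main} gives the exact product in $O(rn^2)$ time. Otherwise draw
$h:[n]\to[R]$ and $\gamma$ uniformly. Let $P\in\R^{n\times R}$ have
$P_{j,h(j)}=\gamma_j$ and zeros elsewhere, and put $\bC=(\bA P)(P^\top\bB)$.
The two factors take $O(n^2)$ additions and subtractions. Their product
consists of $\lceil n/R\rceil^2$ products of $R\times R$ matrices, which cost
$O(n^2R^{0.73})=O(rn^2)$ by Theorem~\ref{thm:main}. The difference
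$\bC-\bA\bB$ is the sum in Lemma~\ref{lem:hash}, so the expected normalized
error is at most $2/R$.

High probability follows by the usual median argument. Put
$\varepsilon=\sqrt{8/R}\,\fn{\bA}\fn{\bB}$. By Markov's inequality, a run is
within Frobenius distance $\varepsilon$ of $\bA\bB$ with probability at least
$3/4$; call such a run good. Among $\Theta(\log n)$ independent runs, more than
half are good with probability $1-1/\mathrm{poly}(n)$. Compute all pairwise
distances, and return a run that is within $2\varepsilon$ of more than half of
the runs. Every good run qualifies. Any run that qualifies is within
$2\varepsilon$ of a good one, and hence within $3\varepsilon$ of $\bA\bB$.
\end{proof}

\section{Convolutions with One Copy of Each Entry}\label{sec:polyform}

\begin{definition}[PolyForm, \cite{UW25}]\label{def:polyform}
A PolyForm algorithm in an abelian group $G$ chooses elements $s_i,t_j,u_k\in G$
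and signs $\alpha_i,\gamma_j,\beta_k$ for $i,j,k\in[n]$. The choice may be
random, but is independent of the input. The algorithm forms
\[
a=\sum_{i,j}\alpha_i\gamma_j\bA_{ij}\,\xi^{s_i+t_j},\qquad
b=\sum_{j,k}\gamma_j\beta_k\bB_{jk}\,\xi^{u_k-t_j},
\]
and outputs as $\bC_{ik}$ the coefficient of $\xi^{s_i+u_k}$ in $ab$, multiplied
by $\alpha_i\beta_k$.
\end{definition}

In \cite{UW25} the $n^2$ exponents in each polynomial must also be distinct. The
lower bound does not need this, and our upper bound satisfies it for $r\ge2$
(Remark~\ref{rem:distinct}).

\subsection{The Lower Bound}

This is the argument of \cite{UW25}, whose counting step they credit to Zachary
Chase. We only condense it.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:polyform}]
Fix the algorithm's choices. The monomial $\bA_{i'j}\bB_{j'k'}$ occurs in
$\bC_{ik}$, with coefficient $\pm1$, exactly when
$s_{i'}+t_j+u_{k'}=s_i+t_{j'}+u_k$. The solutions with $(i',j,k')=(i,j',k)$
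contribute $(\bA\bB)_{ik}$. For uniform $\pm1$ inputs, distinct monomials are
orthonormal. So $\E\fn{\bC-\bA\bB}^2$ counts the ordered pairs of distinct
triples with the same sum. If $m_g$ of the $n^3$ triples have sum $g$, then by
Cauchy--Schwarz this count is
\[
\sum_{g\in G}m_g^2-n^3\ \ge\ \frac{n^6}{|G|}-n^3\ \ge\
n^4\Bigl(\frac1r-\frac1n\Bigr).
\]
Divide by $\fn{\bA}^2\fn{\bB}^2=n^4$.
\end{proof}

\subsection{The Upper Bound}

We use the row and column progressions of \cite{UW25}. Their sums fill a
subgroup, and this reduces the analysis to Lemma~\ref{lem:hash}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:polyform}]
Draw a permutation $\pi$ of $[n]$ and signs $\gamma$ uniformly and
independently. In $G=\Z_{rn^2}$ put
\[
s_i=rni,\qquad u_k=rk,\qquad t_j=\pi(j)+rn\lfloor\pi(j)/r\rfloor,\qquad
\alpha_i=\beta_k=1 .
\]
Let $h(j)=t_j\bmod r=\pi(j)\bmod r$. Two distinct indices have the same value of
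$h$ with probability at most $\lfloor(n-1)/r\rfloor/(n-1)\le1/r$. Now
\[
ab=\sum_{j,j'}\gamma_j\gamma_{j'}\,\xi^{t_j-t_{j'}}
\sum_{i,k}\bA_{ij}\bB_{j'k}\,\xi^{s_i+u_k}.
\]
The output positions $s_i+u_k$ run once through the subgroup $rG$, and the inner
sum writes the matrix $\bA_{*j}\bB_{j'*}$ on them. The shift by $t_j-t_{j'}$
moves this matrix off the subgroup if $h(j)\ne h(j')$, and otherwise permutes its
entries. The terms with $j=j'$ are not shifted and add up to $\bA\bB$. Hence
$\bC-\bA\bB$ is a sum as in Lemma~\ref{lem:hash}, with $R=r$. The cost is that of
one cyclic convolution of length $rn^2$.
\end{proof}

\begin{remark}\label{rem:distinct}
For $r\ge2$ the exponents within $a$ are distinct, as are those within $b$. A
coincidence would need $j\ne j'$ with $h(j)=h(j')$, and then
$t_j-t_{j'}=r(n+1)\delta$ with $0<|\delta|\le(n-1)/2$. Since $n$ does not divide
$(n+1)\delta$, this is not a difference of two $s_i$. Since
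$n<|(n+1)\delta|<n^2/2$, it is not a difference of two $u_k$ modulo $rn^2$.
\end{remark}

\section{Towards Shorter Convolutions}

Theorems~\ref{thm:main} and~\ref{thm:polyform} both concern a single abelian
convolution. An exact PolyForm algorithm needs a group of order at least $n^3$.
Our algorithm uses a group of order $O(n^{2.73})$, and it lies outside the
PolyForm model because it writes each entry $d_N=n^{1/3+o(1)}$ times. We chose
the parameters for brevity. It would be interesting to know how small the group
can be for a given number of copies, and whether the ideas behind \cite{Ope26}
have an equally short description in terms of digits.

\end{document}
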